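# Linear-Time Substring Regression and Tight Integer Bounds for Pattern Based Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ strings of total length $N$, each with a numeric value, we look for the pattern whose occurrence counts give the best least squares fit to the values. Bannai, Hatano, Inenaga and Takeda found the best substring pattern in $O(Nn)$ time. For richer pattern classes they gave a pruning bound that treats counts as real numbers, and asked for an efficient bound that respects integrality. We improve both results, assuming an integer alphabet and unit-cost arithmetic. The best substring pattern can be found in $O(N)$ time. For a pattern with $M$ occurrences in $m$ of the strings, the integer bound can be computed exactly in $O(n+mM\log^2 n)$ time, and within a factor $1+\epsilon$ in $O(n+\epsilon^{-1/2}M\log^2 n)$ time for $0<\epsilon\le1$. No valid bound depending only on the counts and the values is stronger than the integer bound. We also show that a polynomial saving in the factor $m$ or $\epsilon^{-1/2}$ would give truly subquadratic detection of arithmetic progressions of every fixed length.

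## 1 Introduction

A transcription factor may bind at several places upstream of a gene, and its effect can depend on how many such places there are. Bussemaker et al. [2] therefore scored a candidate motif by regressing expression levels on its number of occurrences in each upstream sequence. This leads to the problem of finding the pattern with the smallest residual sum of squares.

When only the presence of a substring is recorded, the best substring can be found in linear time [3], using Hui's solution to the color set size problem [4]. Bannai et al. [1] observed that this algorithm does not apply to counts, and gave algorithms running in $O(N^2)$ and $O(Nn)$ time. For more general patterns they proposed a branch and bound search. Their Theorem 2 computes the best score over all *real* vectors between zero and the current count vector. This bound is zero whenever the current pattern occurs in every string. They left open the efficient computation of a better bound for integer vectors. We know of no later improvement of their running time, and no answer to their question.

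The integer bound is a tight optimistic estimate in the sense of Grosskreutz et al. [7]. When all counts are equal, it is also the error of the best uniform quantizer with free scale and free offset. With the offset fixed, the best scale can be found by sweeping over rounding thresholds [8], and Wei et al. [9] recently did this in linear time for fixed codebooks. With the scale fixed, Lin et al. [10] sweep for the best offset, and they choose the scale by grid search. Both parameters are optimized by branch and bound in [11]. The direct exact method for our problem enumerates the $O(M^2)$ cells of an arrangement of $M$ lines, where $M$ is the total number of occurrences.

In this paper, we first find the optimal substring pattern in $O(N)$ time (Theorem 1). The proof is a short combination of known tools. Lowest common ancestors of consecutive leaves of one color come from Hui [4], and were used for term frequencies by Hon et al. [5]. Related telescoping sums of squared frequencies appear in string kernels [6].

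We then answer the question of [1]. If the pattern occurs in $m$ strings, we compute the integer bound within a factor $1+\epsilon$ in $O(n+\min\{m,\epsilon^{-1/2}\}M\log^2n)$ time, for any $\epsilon\in[0,1]$ (Theorem 2). The choice $\epsilon=0$ is exact, and fixed $\epsilon>0$ gives near-linear time. The key step confines an optimal regression line to a narrow corridor in the parameter plane, and shows that this corridor oscillates little. Finally, a reduction from arithmetic progression detection gives a barrier to faster algorithms (Theorem 3).

## 2 Preliminaries

The input consists of nonempty strings $s_1,\dots,s_n$ of total length $N$, with $n\ge2$, and a vector $\boldsymbol y\in\mathbf R^n$. The alphabet $\Sigma$ consists of integers bounded by a polynomial in $N$. Arithmetic, comparisons, and rounding of numbers of polynomial magnitude take unit time. We write $w_+=\max\{w,0\}$.

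For a pattern $p$, let $\psi_p(s_i)$ be its number of possibly overlapping occurrences in $s_i$, and let $\boldsymbol\psi_p$ be the vector of these counts. For $\boldsymbol z\in\mathbf R^n$, put
$$RSS(\boldsymbol y|\boldsymbol z)=\min_{\beta_0,\beta_1\in\mathbf R}\sum_{i=1}^n(y_i-\beta_0-\beta_1z_i)^2 .$$

**Definition 1 (pattern based linear regression [1]).** Given a class $\Pi$ of patterns, find $p\in\Pi$ minimizing $RSS(\boldsymbol y|\boldsymbol\psi_p)$.

Adding a constant to all $y_i$ changes no score. Until the end of Section 3 we therefore assume $\sum_iy_i=0$. The *moments* of $\boldsymbol z$ are
$$S(\boldsymbol z)=\sum_iz_i,\qquad A(\boldsymbol z)=\sum_iy_iz_i,\qquad B(\boldsymbol z)=\sum_iz_i^2 .$$
For nonconstant $\boldsymbol z$, the normal equations give the slope $A/(B-S^2/n)$ and the score
$$RSS(\boldsymbol y|\boldsymbol z)=\|\boldsymbol y\|^2-\frac{A^2}{B-S^2/n}. \tag{1}$$
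A constant vector has the worst possible score, $\|\boldsymbol y\|^2$. Once $\|\boldsymbol y\|^2$ is known, a vector can thus be scored from its moments in constant time.

## 3 Methods

### 3.1 Finding the Optimal Substring Pattern in Linear Time

**Generalized Suffix Trees.** Append a distinct terminator to each string, and take the compacted trie of all suffixes. This tree has $O(N)$ nodes and can be built in $O(N)$ time [14]. After linear preprocessing, a lowest common ancestor (lca) query takes constant time [15]. Give color $i$ to the leaves coming from $s_i$, and let $\boldsymbol z^w$ count the leaves of each color in the subtree of a node $w$.

If $p$ occurs in some string, then $\boldsymbol\psi_p=\boldsymbol z^w$, where $w$ is the highest node whose path label has prefix $p$. This node is either the root, for the empty pattern, or a node whose incoming edge starts with a letter of $\Sigma$. Call these nodes *eligible*. Conversely, an eligible nonroot node arises from the pattern formed by its parent's label and that letter. Patterns with no occurrence have the worst score, so it suffices to score the eligible nodes.

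**An $O(N)$ Algorithm.** The moments $S$ and $A$ are subtree sums. To obtain $B$, we count pairs. Let $\pi(w)$ be the number of unordered pairs of distinct leaves that have the same color and have lca $w$.

**Lemma 1.** *All values $\pi(w)$ can be computed in $O(N)$ time.*

*Proof.* One traversal lists the leaves of each color from left to right. Fix a color with leaves $l_1,\dots,l_h$. For $1\le j<h$, let $w_j=\mathrm{lca}(l_j,l_{j+1})$ and let $\delta_j$ be its depth.

Let $a<b$ and $w=\mathrm{lca}(l_a,l_b)$. All of $w_a,\dots,w_{b-1}$ lie in the subtree of $w$. One of them equals $w$, because $l_a$ and $l_b$ lie under different children of $w$. Hence $w=w_j$, where $j$ is the leftmost position of a minimum among $\delta_a,\dots,\delta_{b-1}$. Charge the pair $(a,b)$ to this $j$.

Let $j^-$ be the largest index below $j$ with $\delta_{j^-}\le\delta_j$, or $0$ if there is none. Let $j^+$ be the smallest index above $j$ with $\delta_{j^+}<\delta_j$, or $h$ if there is none. The pairs charged to $j$ are exactly those with $j^-<a\le j<b\le j^+$. We therefore add $(j-j^-)(j^+-j)$ to $\pi(w_j)$. Two scans with a monotone stack find all $j^-$ and $j^+$ in $O(h)$ time. Summing over the colors proves the claim. □

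**Theorem 1.** *An optimal substring pattern can be found in $O(N)$ time and space.*

*Proof.* Give each leaf of color $i$ the weights $1$ and $y_i$. Their subtree sums are $S(\boldsymbol z^w)$ and $A(\boldsymbol z^w)$. Since $z^2=z+2\binom z2$,
$$B(\boldsymbol z^w)=S(\boldsymbol z^w)+2\sum_{w'\text{ in the subtree of }w}\pi(w').$$
By Lemma 1, one bottom-up traversal gives the moments at every node. We score the eligible nodes by (1) and return the pattern of the best one. □

### 3.2 Branch and Bound with Integer Counts

The search of [1] arranges patterns in a tree so that no count increases from a pattern to its descendants. For example, patterns with don't care symbols are extended one symbol at a time. If the current count vector is $\boldsymbol x$, every descendant has its count vector in
$$Z_{\boldsymbol x}=\{\boldsymbol z\in\mathbf Z^n\mid 0\le z_i\le x_i\text{ for all }i\}.$$

**Problem 1 (integer bound).** Given $\boldsymbol x\in\mathbf Z_{\ge0}^n$ and $\boldsymbol y$, compute $OPT=\min_{\boldsymbol z\in Z_{\boldsymbol x}}RSS(\boldsymbol y|\boldsymbol z)$.

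A subtree can be discarded when $OPT$ is at least the best score found so far. No larger bound depending only on $\boldsymbol x$ and $\boldsymbol y$ is valid. Indeed, for any $\boldsymbol z\in Z_{\boldsymbol x}$, the strings $s_i=\mathtt b(\mathtt{ab})^{z_i}\mathtt a^{x_i-z_i}$ have $\boldsymbol\psi_{\mathtt a}=\boldsymbol x$ and $\boldsymbol\psi_{\mathtt{ab}}=\boldsymbol z$.

The gain over the real bound can be a constant fraction of $\|\boldsymbol y\|^2$. For $\boldsymbol x=(1,\dots,1)$ and $\boldsymbol y=(-1,0,\dots,0,1)$, the real bound is $0$, whereas (1) gives $OPT=(n-2)/(n-1)$.

Write $M=\sum_ix_i$ and $m=|\{i\mid x_i>0\}|$, so that $m\le\min\{n,M\}$. If an optimal vector has $A=0$, then $\boldsymbol 0$ is optimal. Otherwise an optimal vector has positive slope for $\boldsymbol y$ or for $-\boldsymbol y$. We describe a search for positive slopes and run it on both vectors. A run is skipped unless
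$$x_i>0\text{ and }y_i>0\quad\text{for some }i, \tag{2}$$
since a positive slope is otherwise impossible. Below we assume (2).

**Rounding.** For $t>0$, the point $(t,v)$ represents the regression line $ty+v=z$. Define
$$d_i(w)=\min_{k\in\{0,\dots,x_i\}}(w-k)^2,\qquad D(t,v)=\sum_id_i(ty_i+v).$$
An *item* is a pair $(i,k)$ with $1\le k\le x_i$. For $t\ge0$, it is *on* at $(t,v)$ if $t'y_i+v>k-\frac12$ for all $t'>t$ sufficiently close to $t$. Let $z_i(t,v)$ be the number of items $(i,k)$ that are on.

The number $z_i(t,v)$ is an element of $\{0,\dots,x_i\}$ nearest to $ty_i+v$. It is monotone and right-continuous in $t$, nondecreasing in $v$, and satisfies $z_i(t,v+1)\le z_i(t,v)+1$. Each item that is on contributes $(1,y_i,2k-1)$ to the moments $(S,A,B)$ of $\boldsymbol z(t,v)$. For $t>0$,
$$OPT\le RSS(\boldsymbol y|\boldsymbol z(t,v))\le D(t,v)/t^2. \tag{3}$$

**A Corridor Containing an Optimum.** Let $\mathrm{cl}_i(w)=w_+-(w-x_i)_+$ be the point of $[0,x_i]$ nearest to $w$, and put
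$$G(t,v)=\sum_i\mathrm{cl}_i(ty_i+v)-nv .$$
This function is continuous, and nonincreasing in $v$. It is positive for $v<0$ and nonpositive at $v=M/n$. Hence $G(t,\cdot)$ has a smallest zero $f(t)\in[0,M/n]$.

For a fixed scale, Lin et al. [10] assume that the best offset is near the minimizer of a surrogate loss. The next lemma proves a statement of this kind, with the real relaxation as the surrogate. That the offset is a multiple of $1/n$ is familiar from the coset decoding of the lattice $A_{n-1}^*$ [16].

**Lemma 2.** *If some optimal vector has positive slope, there are $t>0$ and $v$ with*
$$D(t,v)=t^2\,OPT,\qquad |v-f(t)|\le\tfrac12,\qquad nv=S(\boldsymbol z(t,v)).$$

*Proof.* Let $\beta_0,\beta_1$ be the least squares coefficients of that vector. Put $t=1/\beta_1$ and $v=-t\beta_0$. Then $D(t,v)\le t^2\,OPT$, and (3) gives equality.

Telescoping the squared distances to consecutive integers gives
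$$d_i(w)=w^2-2\sum_{k=1}^{x_i}\left(w-k+\tfrac12\right)_+ .$$
Therefore $d_i(w+\frac12)-d_i(w-\frac12)=2w-2\,\mathrm{cl}_i(w)$. Since $\sum_i y_i=0$, summing over $i$ gives
$$D(t,u+\tfrac12)-D(t,u-\tfrac12)=-2G(t,u)\quad\text{for all }u .$$
If $v>f(t)+\frac12$, replacing $v$ by $v-1$ thus does not increase $D$. If $v<f(t)-\frac12$, neither does replacing $v$ by $v+1$. Finitely many such moves give $|v-f(t)|\le\frac12$, and by (3) they preserve $D(t,v)=t^2\,OPT$.

Finally, keep $\boldsymbol z=\boldsymbol z(t,v)$ fixed and replace $v$ by $S(\boldsymbol z)/n$. This lowers $\sum_i(ty_i+v-z_i)^2$ by $n(v-S(\boldsymbol z)/n)^2$. The sum cannot fall below $t^2\,OPT$, so $nv=S(\boldsymbol z)$. □

To cover the corridor economically, we must limit how much $f$ can descend.

**Lemma 3.** *The function $f$ is continuous on $[0,\infty)$, with $f(0)=0$ and $f(t)>0$ for $t>0$. There is a nondecreasing function $\lambda:(0,\infty)\to[1,n]$ such that $\lambda f$ is nondecreasing.*

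*Proof.* We have $G(0,0)=0$, and (2) gives $G(t,0)>0$ for $t>0$. This proves the claims about the sign of $f$.

For continuity, fix $t_0$. If $v<f(t_0)$, then $G(t_0,v)>0$, so $f(t)>v$ near $t_0$. If $v>f(t_0)$ and $G(t_0,v)<0$, then $f(t)<v$ near $t_0$. In the remaining case with $v>f(t_0)$, the function $G(t_0,\cdot)$ vanishes on $[f(t_0),v]$, so every term $\mathrm{cl}_i$ has slope one there. The midpoint $v'$ then satisfies $0<t_0y_i+v'<x_i$ for all $i$. These inequalities persist near $t_0$ and give $G(t,v')=t\sum_iy_i=0$. Again $f(t)<v$ near $t_0$.

Now define
$$\lambda(t)=\sum_{i:\,y_i<0}\min\{1,\ t|y_i|/f(t)\}.$$
Clearly $\lambda\le n$. At $v=-t\min_iy_i$ all numbers $ty_i+v$ are nonnegative, so $G(t,v)\le t\sum_iy_i=0$. Thus $f(t)\le t|\min_iy_i|$, which gives $\lambda\ge1$.

For $r\ge1$ we have $\mathrm{cl}_i(rw)\le r\,\mathrm{cl}_i(w)$. Hence $G(rt,rf(t))\le0$, that is, $f(rt)\le rf(t)$. So $t/f(t)$ is nondecreasing, and so is $\lambda$.

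For $t,v\ge0$, a term by term comparison shows that $G=H-P$, where
$$P(t,v)=\sum_{y_i<0}\min\{v,t|y_i|\},$$
$$H(t,v)=\sum_{y_i\ge0}\min\{ty_i,x_i-v\}-\sum_{y_i<0}(ty_i+v-x_i)_+ .$$
Both functions are nondecreasing in $t$. In $v$, the function $P$ is nondecreasing and $H$ is nonincreasing. Moreover,
$$\lambda(t)f(t)=P(t,f(t))=H(t,f(t)).$$
Let $t<t'$. If $f(t')\ge f(t)$, the expression by $P$ shows $\lambda(t')f(t')\ge\lambda(t)f(t)$. Otherwise the expression by $H$ shows it. □

**Lemma 4.** *In $O(M\log^2n)$ time we can compute $0=t_0<\dots<t_J=\infty$ and integers $u_0,\dots,u_{J-1}$ such that $|f-u_j|\le1$ on $[t_j,t_{j+1})$, consecutive $u_j$ differ by one, and $mJ=O(M\log n)$.*

*Proof.* Start with $u_0=0$. Given $t_j$ with $f(t_j)=u_j$, let
$$t_{j+1}=\inf\{t>t_j\mid G(t,u_j-1)\le0\ \text{ or }\ G(t,u_j+1)>0\},$$
where $\inf\emptyset=\infty$. The two conditions mean $f(t)\le u_j-1$ and $f(t)>u_j+1$. By continuity, $t_{j+1}>t_j$. If $t_{j+1}$ is finite, then $u_{j+1}:=f(t_{j+1})$ equals $u_j\pm1$, and the first condition tells us which.

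Consider a downward step from $u$ to $u-1$. Here $2\le u\le M/n$, since $f>0$ on $(0,\infty)$. By Lemma 3, the step increases $\ln\lambda$ by at least
$$\ln\frac u{u-1}\ge\frac1u\ge\frac nM .$$
As $\ln\lambda$ is nondecreasing and lies in $[0,\ln n]$, there are at most $(M/n)\ln n$ downward steps. Upward steps outnumber them by at most $M/n$. Thus $J\le1+(M/n)(1+2\ln n)$, and $m\le\min\{n,M\}$ gives $mJ=O(M\log n)$.

Each function $G(\cdot,u_j\pm1)$ is piecewise linear with at most $2m$ breakpoints. Sorting and scanning them finds $t_{j+1}$ in $O(m\log n)$ time. □

### 3.3 Computing the Integer Bound

**Strips.** The point of Lemma 2 lies in one of the boxes $[t_j,t_{j+1})\times[u_j-\frac32,u_j+\frac32]$. Cut each box into twelve horizontal *strips* of height $\frac14$. An *event* of a strip is a change in the state of one item along its upper or lower edge, at a time $t\in(t_j,t_{j+1})$. Simultaneous events are counted separately.

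**Lemma 5.** *All strips together have $O(M\log n)$ events.*

*Proof.* Fix one of the thirteen edge offsets $o\in\{-\frac32,-\frac54,\dots,\frac32\}$ and an index $i$ with $x_i>0$. Follow $z_i$ along the staircase that has height $u_j+o$ between $t_j$ and $t_{j+1}$. All changes on horizontal segments have the sign of $y_i$. Each vertical step changes $z_i$ by at most one. Since $0\le z_i\le x_i$, there are at most $x_i+J$ changes on horizontal segments. The total is $O(M+mJ)$, and Lemma 4 applies. □

**Blocks.** Consider a strip with edges at heights $\sigma$ and $\sigma+\frac14$. Let $c(t)$ count the items that are on at $(t,\sigma+\frac14)$ and off at $(t,\sigma)$. Each index $i$ has at most one such item, so $c(t)\le m$. If $i$ has one and $(t,v)$ lies in the strip, then $ty_i+v$ is within $\frac14$ of a half-integer. Therefore
$$D(t,v)\ge c(t)/16 . \tag{4}$$

Cut the strip into *blocks* $[\tau,\tau')\times[\sigma,\sigma+\frac14]$ from left to right. For a block starting at $\tau$, put $c=c(\tau)$ and $S_0=S(\boldsymbol z(\tau,\sigma))$. Let $\tau'$ be the first time for which $(\tau,\tau']$ contains more than $c/2$ events, or the end of the strip if there is no such time.

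Call an item *active* if it is counted in $c(\tau)$ or has an event in $(\tau,\tau')$. There are at most $3c/2$ active items. Any other item has one fixed state on both edges of the block, and hence throughout the block. Since $(\tau,\tau')$ contains at most $c/2$ events, every point $(t,v)$ of the block satisfies
$$c(t)\ge c/2,\qquad S_0-c/2\le S(\boldsymbol z(t,v))\le S_0+3c/2 . \tag{5}$$

Algorithm 1 scans a few horizontal lines in each block, by the one-parameter sweep of [8]. A large $c$ leaves many possible offsets. By (4), it also forces a large error, which allows the lines to be spaced more widely.

**Algorithm 1: search for positive slopes.**

*Input:* $\boldsymbol x$, $\boldsymbol y$, and $\epsilon\in[0,1]$. *Output:* a vector in $Z_{\boldsymbol x}$.

1. Compute the boxes of Lemma 4, and cut them into strips and blocks.
2. For each block, with parameters $\tau,\tau',\sigma,c,S_0$:
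   - Let $\mathcal S$ be the set of integers in $[S_0-c/2,\,S_0+3c/2]\cap[n\sigma,\,n(\sigma+\frac14)]$.
   - Put $q=1+\lfloor c\sqrt\epsilon/6\rfloor$. Select every $q$-th element of $\mathcal S$, starting with the smallest.
   - For each selected $S'$, score all distinct vectors $\boldsymbol z(t,S'/n)$ with $\tau\le t<\tau'$.
3. Return the best among $\boldsymbol0$ and the scored vectors.

**Theorem 2.** *For every $\epsilon\in[0,1]$, a vector $\boldsymbol z\in Z_{\boldsymbol x}$ with $RSS(\boldsymbol y|\boldsymbol z)\le(1+\epsilon)\,OPT$ can be found deterministically in*
$$O\big(n+\min\{m,\epsilon^{-1/2}\}\,M\log^2n\big)$$
*time. For $\epsilon=0$ the minimum is read as $m$, and the vector is optimal.*

*Proof.* Run Algorithm 1 for each of $\boldsymbol y$ and $-\boldsymbol y$ that satisfies (2), and return the best of the results and $\boldsymbol 0$.

*Correctness.* As explained in Section 3.2, we may assume that an optimal vector has positive slope. Take $(t,v)$ from Lemma 2 and a block containing it. Let $\boldsymbol z=\boldsymbol z(t,v)$. By (5), the integer $nv=S(\boldsymbol z)$ belongs to $\mathcal S$. The set $\mathcal S$ consists of consecutive integers, so some selected $S'$ satisfies
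$$|S'-nv|\le q-1\le c\sqrt\epsilon/6 .$$
Put $v'=S'/n$. The residuals $ty_i+v-z_i$ sum to zero. Hence
$$D(t,v')\le\sum_i(ty_i+v'-z_i)^2=D(t,v)+n(v'-v)^2\le D(t,v)+\frac{\epsilon c^2}{36n}.$$
We have $c\le n$, and (4) and (5) give $D(t,v)\ge c/32$. Thus $D(t,v')\le(1+\epsilon)D(t,v)$. The algorithm scores $\boldsymbol z(t,v')$, and by (3) its score is at most $(1+\epsilon)\,OPT$.

*Time.* In $O(n)$ time we center $\boldsymbol y$ and list the indices with $x_i>0$. For each strip, we initialize both edges in $O(m)$ time. We then generate its events in order, using a heap that holds the next event of each index on each edge. During this sweep we maintain $c(t)$ and the moments on the lower edge. By Lemmas 4 and 5, all blocks and their active items are obtained in $O(M\log^2n)$ time.

To scan the line at height $v'$ in a block, start from the moments of $\boldsymbol z(\tau,\sigma)$. Correct them to those of $\boldsymbol z(\tau,v')$ by inspecting the active items, and evaluate (1). Each active item switches at most once on the line. Sort the switching times in $(\tau,\tau')$, update the moments, and evaluate (1) after each group of simultaneous switches. This takes $O((c+1)\log n)$ time.

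A block has at most $1+2c/q\le1+\min\{2m,12\epsilon^{-1/2}\}$ selected lines. For every block except the last of its strip, $c+1$ is at most twice the number of events in $(\tau,\tau']$. For the last one, $c+1\le m+1$. The sum of $c+1$ over all blocks is therefore $O(M\log n)$, which gives the stated bound. We store only the best point $(t,v')$ found so far, and write out its vector once, in $O(n)$ time. □

The number $RSS(\boldsymbol y|\boldsymbol z)/(1+\epsilon)$ lies between $OPT/(1+\epsilon)$ and $OPT$. It is thus a valid pruning bound, and the pattern search remains exact for every $\epsilon$. Taking its maximum with the real bound of [1] ensures that it is never weaker than that bound.

## 4 A Barrier to Faster Algorithms

In *$k$-AP detection* we are given $T\subseteq\{0,\dots,L\}$ and must decide whether it contains a nonconstant arithmetic progression of $k$ terms. Dudek et al. [12] conjectured that no truly subquadratic algorithm exists for any fixed $k\ge4$. Other conjectures of this kind have recently been refuted [13], so we state our result as an unconditional reduction. The saving it yields is independent of $k$.

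**Theorem 3.** *Let $0<\gamma<1$. Suppose that, for every fixed $K$, the value $OPT$ can be approximated within a factor $1+n^{-2}$ in $O(n^{2-\gamma})$ time when all $x_i\le K$ and the $y_i$ are rationals of $O(\log n)$ bits. Then $k$-AP detection can be solved in $O(L^{2-\gamma/2})$ time for every fixed $k\ge3$.*

*Proof.* Choose an integer $d>8$ with $(2-\gamma)d/(d-8)<2-\gamma/2$, and let $K=\max\{k,d\}$. Implied constants may depend on $k$ and $d$, and $L$ is assumed large.

For each of the $O(\log L)$ bit positions, let $T_0$ and $T_1$ consist of the elements of $T$ in which that bit is $0$ and $1$, respectively. Let $T_j=T$ for $2\le j<k$, and $T_j=\{0,\dots,KL\}$ for $k\le j<K$. Then $T$ contains a nonconstant $k$-term progression if and only if, for some bit position, there is a progression $\tau_0,\dots,\tau_{K-1}$ with $\tau_j\in T_j$. Fix a position for which all these sets are nonempty. Put
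$$W=\lceil L^{1/(d-8)}\rceil,\quad U=W^d,\quad \omega=U/W,\quad \mu=U/W^5,\quad \Delta=W^2/U,$$
and $I=[-W^{-2},W^{-2}]$. Note that $\Delta T_j\subseteq[0,KW^{-6}]\subseteq I$.

Write a regression line as $y=a+(1+\eta)z$, and let $\xi_j=a+(j+\frac12)\eta$ for $0\le j<K$. Let $\mathcal R$ be the set of $(a,\eta)$ with all $\xi_j\in I$. On $\mathcal R$ we have $a,\eta=O(W^{-2})$.

*Step 1: a decomposition into univariate functions.* Define the quadratic form
$$Q=U\sum_{r=0}^2(a+r\eta)^2+\mu\sum_{j=0}^{K-1}(\xi_j^2+\eta^2/4).$$
For $r<K$, the powers $\xi_0^r,\dots,\xi_r^r$ form a basis of the forms of degree $r$ in $(a,\eta)$, by the Vandermonde determinant. Direct expansion gives
$$\sum_{r=0}^2(a+r\eta)^2=(17\xi_0^2+2\xi_1^2+5\xi_2^2)/8 .$$
So $Q-3\omega\sum_j\xi_j^2$ has coefficients $U(17,2,5)/8+O(\omega)$ in the basis $\xi_0^2,\xi_1^2,\xi_2^2$, and these are positive. Thus $Q$ is a combination of all the $\xi_j^2$ with coefficients between $3\omega$ and $O(U)$.

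For $3\le r<d$, write $Q\cdot(-\eta)^{r-2}$ in the basis $\xi_0^r,\dots,\xi_r^r$. Its coefficients are $O(U)$. Collect all terms in $\xi_j$, including the quadratic one, into a polynomial $F_j$. The geometric series gives
$$\frac Q{1+\eta}=\sum_jF_j(\xi_j)+O(1/U)\quad\text{on }\mathcal R, \tag{6}$$
since its remainder is $O(UW^{-2d})$. We have $F_j(0)=F_j'(0)=0$. On $I$ we also have $F_j''=O(U)$ and $F_j''\ge6\omega-O(UW^{-2})\ge4\omega$.

*Step 2: encoding the sets.* Define
$$g_j(\xi)=F_j(\xi)-\omega\,\mathrm{dist}(\xi,\Delta T_j)^2,\qquad g_j^*(\rho)=\max_{\xi\in I}\,(\rho\xi-g_j(\xi)),$$
$$h_j(\xi)=\max_{0\le l\le\mu}\,(\rho_l\xi-g_j^*(\rho_l)),\qquad\text{where }\rho_l=2l-\mu .$$
On $I$ we have $h_j\le g_j$, that is,
$$F_j(\xi)-h_j(\xi)\ge\omega\,\mathrm{dist}(\xi,\Delta T_j)^2 . \tag{7}$$
If $\xi\in\Delta T_j$, then for all $\zeta\in I$,
$$g_j(\zeta)\ge F_j(\zeta)-\omega(\zeta-\xi)^2\ge F_j(\xi)+F_j'(\xi)(\zeta-\xi)+\omega(\zeta-\xi)^2 .$$
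Also $|F_j'(\xi)|=O(UW^{-6})\le\mu$, so some $\rho_l$ is within $1$ of $F_j'(\xi)$. For this $l$ we get $g_j^*(\rho_l)\le\rho_l\xi-F_j(\xi)+1/(4\omega)$. Hence
$$F_j(\xi)-h_j(\xi)\le1/(4\omega)\quad\text{for }\xi\in\Delta T_j. \tag{8}$$

The function $g_j^*$ is convex, with slopes in $I$. So the numbers $e_{jl}=(g_j^*(\rho_l)-g_j^*(\rho_{l-1}))/2$, for $1\le l\le\mu$, lie in $I$ and are nondecreasing in $l$. The slope of $h_j$ starts at $-\mu$ and increases by $2$ at each $e_{jl}$. Therefore
$$h_j(\xi)=\sum_{l=1}^\mu|\xi-e_{jl}|+\kappa_j,\qquad \kappa_j=-\tfrac12\big(g_j^*(\mu)+g_j^*(-\mu)\big)=O(UW^{-4}).$$

*Step 3: the instance.* For all $j$ and $l$, take a data point $(x,y)=(j+1,\ j+\frac12+e_{jl})$. For $r=0,1,2$, add $U$ copies of the *anchor* $(r,\ r+\alpha_r)$. Here $\alpha_2=0$, and $\alpha_0,\alpha_1=O(W^{-4})$ are chosen below. Then $n=3U+K\mu=\Theta(U)$, and all $x_i\le K$. The value $OPT$ is the minimum of
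$$E(a,\eta)=\sum_i\min_{z\in\{0,\dots,x_i\}}(y_i-a-(1+\eta)z)^2 .$$

On $\mathcal R$, anchor $r$ takes $z=r$. The point with indices $j,l$ takes $z=j$ or $z=j+1$, and contributes $\big(\frac{1+\eta}2-|\xi_j-e_{jl}|\big)^2$. Expanding the squares gives
$$E=\Gamma+Q-(1+\eta)\sum_jh_j(\xi_j)+\ell(a,\eta)-2U\big(\alpha_0a+\alpha_1(a+\eta)\big),$$
where
$$\Gamma=U(\alpha_0^2+\alpha_1^2)+\frac{K\mu}4+\sum_{j,l}e_{jl}^2+\sum_j\kappa_j,\qquad \ell=\Big(\frac{K\mu}2+\sum_j\kappa_j\Big)\eta-2\sum_{j,l}e_{jl}\xi_j .$$
The linear form $\ell$ does not depend on $\alpha_0,\alpha_1$, and its coefficients are $O(UW^{-4})$. We can thus choose $\alpha_0,\alpha_1=O(W^{-4})$ so that the last two terms of $E$ cancel. By (6),
$$\frac{E-\Gamma}{1+\eta}=\sum_j\big(F_j(\xi_j)-h_j(\xi_j)\big)+O(1/U)\quad\text{on }\mathcal R. \tag{9}$$

Every global minimizer of $E$ lies in $\mathcal R$. Indeed, $E(0,0)=O(\mu)$, so at a minimizer every anchor has residual $O(\sqrt{\mu/U})=O(W^{-5/2})$. Anchor $0$ forces $a=O(W^{-5/2})$. Anchor $1$ must then take $z=1$, which forces $\eta=O(W^{-5/2})$.

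*Step 4: the gap.* Suppose a progression with $\tau_j\in T_j$ exists. Choose $(a,\eta)$ with $\xi_j=\Delta\tau_j$ for all $j$. Then (8) and (9) give $OPT\le\Gamma+O(W/U)$.

Suppose none exists. Then every $(a,\eta)$ has some $j$ with $\mathrm{dist}(\xi_j,\Delta T_j)\ge\Delta/4$. Otherwise the elements $\tau_j\in T_j$ nearest to $\xi_j/\Delta$ would have integer second differences of absolute value less than one, and would form a progression. Since $\omega\Delta^2=W^3/U$, (7) and (9) give $OPT\ge\Gamma+\Omega(W^3/U)$.

An approximation within a factor $1+n^{-2}$ has additive error $O(\mu/n^2)=O(1/U)$. Comparing it with $\Gamma+W^2/U$ therefore separates the two cases.

*Step 5: precision and time.* On $I$, the function $g_j$ is the maximum of the convex functions $F_j(\xi)-\omega(\xi-\Delta\tau)^2$ over $\tau\in T_j$. It is thus convex, and it is $O(U)$-Lipschitz. Ternary search computes each $g_j^*(\rho_l)$ within $U^{-5}$, using $O(\log U)$ evaluations of cost $O(\log L)$ each. This gives every $y_i$ within $O(U^{-5})$, as a rational of $O(\log n)$ bits, and gives $\Gamma$ within $O(U^{-4})$.

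The quantity $\sqrt{OPT}$ is the distance from $\boldsymbol y$ to a fixed union of subspaces, so it is $1$-Lipschitz in $\boldsymbol y$. The rounding therefore changes $OPT$ by $O(U^{-4})$, which does not affect Step 4. The total time is $O(U^{2-\gamma}\log L)=O(L^{2-\gamma/2})$. □

These instances have $m,M=\Theta(n)$ and $\epsilon^{-1/2}=n$. Replacing $m$ by $m^{1-\gamma}$, or $\epsilon^{-1/2}$ by $\epsilon^{-(1-\gamma)/2}$, in Theorem 2 would thus give truly subquadratic $k$-AP detection for all fixed $k$, with a single exponent.

## 5 Discussion

For substring patterns, regression on occurrence counts has the same linear time bound as regression on presence and absence. For other pattern classes, Theorem 2 computes the strongest pruning bound available from the counts and the values alone. With all $x_i=K-1$, it also finds a $K$-level uniform quantizer with free scale and offset whose error is within a factor $1+\epsilon$ of optimal, in $O(\epsilon^{-1/2}nK\log^2n)$ time.

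Our results are worst-case bounds, and we report no experiments. The real bound of [1] takes only $O(n)$ time after sorting, so it is natural to try it first and compute the integer bound only when it fails to prune. Whether the additional pruning pays for itself on biological data remains to be tested. Theorem 3 concerns $M=\Theta(n)$, and we do not know whether the product $mM$ is necessary when $M$ is much larger than $n$.
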